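\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\ba}{{\bf a}}
\newcommand{\br}{{\bf r}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\0}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\calI}{\mathcal I}
\newcommand{\vep}{\varepsilon}
\newcommand{\cip}{\stackrel{P}{\to}}

\title[Kernel PCA for extremes via sample moments]{Kernel PCA for multivariate extremes: a short proof via sample moments}
\author{Claude}
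\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the limit theorems of Avella Medina, Davis and Samorodnitsky for the kernel matrix of extremes from a heavy-tailed linear factor model. The squared Frobenius distance between this matrix and its block-constant approximation is, to leading order, an explicit function of the first two sample moments within each cluster. It is therefore enough to study sums of independent random variables, and we find the limits of their Laplace transforms by dominated convergence. The argument treats all blocks of the matrix together and needs no truncation. It covers the three original regimes and the accompanying Poisson limit, after correction of some misprints. It also shows that one statement holds for every tail index $\alpha>2$, with no extra condition on the threshold.
\end{abstract}

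\maketitle

\section{Introduction}

The largest observations in a heavy-tailed multivariate sample often point in a few preferred directions. Finding these directions is a problem of unsupervised learning, and it has been approached through clustering \citep{chautru2015,janssenwan2020,ads2021} and through principal components \citep{cooleythibaud2019,dreessabourin2021}. A survey is given by \citet{engelkeivanovs2021}.

Kernel PCA \citep{scholkopf1997} was brought to this problem by \citet{ads2022}. They compare the kernel matrix of the extremal angles with the matrix obtained by moving each angle to the center of its cluster. Their main results, Theorems 2, 4 and 5 of that paper,\footnote{Theorem numbers and comments refer to the arXiv text. We have not been able to consult the journal version \citep{ads2025}.} give the exact asymptotics of the Frobenius norm of the difference $\Delta_B$ in a linear factor model. They distinguish three regimes according to the tail index $\alpha$ and the smoothness exponent $\theta$ of the kernel. Their proof, the only one we know of, analyzes the diagonal and off-diagonal blocks of $\Delta_B$ as separate $U$-statistics. For lighter tails it combines a limit theorem from \citet{ads2021} with truncation, uniform integrability and a variance calculation. For heavier tails it first establishes a point process limit, and then splits double integrals against the point processes into four or six regions using two truncation levels.

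In this work we remove the double sums before taking any limit. The \emph{square} of an increment of the kernel is a quadratic form to leading order, even where the kernel is not differentiable. A double sum of a quadratic form in differences factors into single sums, and the error is bounded by a single sum as well. To handle the single sums we use a geometric inequality, which bounds the distance from an extremal angle to its center in terms of the factors that did not cause the extreme. This provides the dominating function for all of our limits. No result of \citet{ads2021,ads2022} is used, and neither is any limit theory for $U$-statistics, point processes or multivariate regular variation.

The problem, the rates and the form of the limits are due to \citet{ads2022}. So are the local expansion of the kernel and the insight that a second large factor produces the Poisson limit. Reducing a $U$-statistic to a single sum goes back to \citet{hoeffding1948}, and was carried out for stable limits by \citet{heinrichwolf1993}; see \citet{dabrowski2002} for a point process approach. Our reduction needs only the familiar identity expressing the sample variance through pairwise differences. The other tools are also classical: the angular inequality of \citet{masseraschaffer1958}, a quantile substitution as in \citet{lepage1981}, and the scaling computation behind the lemma of \citet{breiman1965}. What is new is the short route through them.

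Section \ref{sec:background} defines the perturbation matrix, and Section \ref{sec:insights} gives the deterministic reduction to sample moments. Section \ref{sec:LFM} states the limit theorems and matches them with the original statements. The Appendix contains their proofs. Throughout, $C$ is a finite constant that does not depend on $n$ and may change between occurrences.

\section{Background on the perturbation matrix}\label{sec:background}

Let $R:\RR^d\to\RR$ be a continuous non-negative definite function; in particular, $R$ is even and bounded. We assume that $R$ is differentiable away from the origin and that
\begin{equation}\label{e:R}
R(\0)-R(\bx)\sim d_\theta\|\bx\|^\theta,\qquad \bx\to\0,
\end{equation}
where $\theta\in[1,2]$, $d_\theta>0$ and $\|\cdot\|$ is the Euclidean norm. Put $d_*=d_\theta$ if $\theta=1$, and $d_*=0$ otherwise.

Kernel PCA of $N$ points $\bt_i$, $i\in\calI$, is computed from the leading eigenvectors of the matrix $N^{-1}\{R(\bt_i-\bt_j)\}$. Suppose that we are given centers $\bs_1,\ldots,\bs_p$ and clusters $\calI^{(1)},\ldots,\calI^{(p)}\subset\calI$ of sizes $N^{(1)},\ldots,N^{(p)}$. Replacing each point by its center changes the kernel matrix by a block matrix $\Delta_B$ with
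\begin{equation}\label{e:Frob}
\|\Delta_B\|_{\rm F}^2=\frac1{N^2}\sum_{k,l=1}^p\ \sum_{i\in\calI^{(k)}}\sum_{j\in\calI^{(l)}}
\bigl[R(\bt_i-\bt_j)-R(\bs_k-\bs_l)\bigr]^2 .
\end{equation}
This norm matters because it enters the Davis--Kahan bound for the change in the eigenvectors \citep{yu2015}. Formula \eqref{e:Frob} is the quantity analyzed by \citet{ads2022}. It makes sense whether or not the clusters partition $\calI$, and we read it as zero if $N=0$.

\section{Some insights into the Frobenius norm}\label{sec:insights}

Define non-negative quadratic forms $Q_{kl}(\bx)=\bx^\top H_{kl}\bx$, with $H_{kl}$ symmetric, by
\begin{equation}\label{e:Q}
Q_{kl}(\bx)=\begin{cases}
\langle\nabla R(\bs_k-\bs_l),\bx\rangle^2, & \bs_k\ne\bs_l,\\
d_*^2\|\bx\|^2, & \bs_k=\bs_l.
\end{cases}
\end{equation}
Since $R$ is even, $Q_{kl}=Q_{lk}$. Differentiability in the first case, and \eqref{e:R} in the second, give
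$$
e_{kl}(\bx):=\bigl[R(\bs_k-\bs_l+\bx)-R(\bs_k-\bs_l)\bigr]^2-Q_{kl}(\bx)=o(\|\bx\|^2),\qquad \bx\to\0 .
$$
Since $R$ is bounded, we also have $|e_{kl}(\bx)|\le C\|\bx\|^2$ for all $\bx$. The functions
$$
\psi_\vep(\bx)=\vep^{-2}\max_{k,l}\ \sup_{\|\by\|\le2\vep\|\bx\|}|e_{kl}(\by)|,\qquad\vep>0,
$$
therefore satisfy, with $C$ independent of $\vep$,
\begin{equation}\label{e:psi}
0\le\psi_\vep(\bx)\le C\|\bx\|^2,\qquad \psi_\vep\to0\ \text{ locally uniformly as }\vep\to0 .
\end{equation}
The exponent $\theta$ plays no further role in the proofs.

For a scale $\vep>0$, introduce the rescaled residuals and their sums,
\begin{equation}\label{e:M}
\bx_{ik}=\frac{\bt_i-\bs_k}{\vep},\qquad
M^{(k)}(f)=\sum_{i\in\calI^{(k)}}f(\bx_{ik}),\qquad
\bT_k=\sum_{i\in\calI^{(k)}}\bx_{ik}.
\end{equation}

\begin{proposition}\label{pr:moments}
For every $\vep>0$,
\begin{equation}\label{e:key}
\frac{N^2}{2\vep^2}\|\Delta_B\|_{\rm F}^2
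=\sum_{k,l=1}^p\Bigl(N^{(l)}M^{(k)}(Q_{kl})-\bT_k^\top H_{kl}\bT_l\Bigr)+\rho,
\end{equation}
where $|\rho|\le\sum_{k,l}N^{(l)}M^{(k)}(\psi_\vep)$.
\end{proposition}

\begin{proof}
We have $\|\bx_{ik}-\bx_{jl}\|\le2\max(\|\bx_{ik}\|,\|\bx_{jl}\|)$. Hence the squared bracket in \eqref{e:Frob}, divided by $\vep^2$, is within $\psi_\vep(\bx_{ik})+\psi_\vep(\bx_{jl})$ of
$$
Q_{kl}(\bx_{ik}-\bx_{jl})=Q_{kl}(\bx_{ik})+Q_{lk}(\bx_{jl})-2\bx_{ik}^\top H_{kl}\bx_{jl}.
$$
Sum over $i,j,k,l$ and divide by $2$.
\end{proof}

\section{Applications to extremes of the linear factor model}\label{sec:LFM}

Let $\bX=A\bZ$, where the $d\times p$ matrix $A$ has non-zero columns $\ba_1,\ldots,\ba_p$, and the factors $Z_1,\ldots,Z_p$ are iid and non-negative with
\begin{equation}\label{e:pareto}
\PP(Z_1>z)\sim c_\alpha z^{-\alpha},\qquad z\to\infty,
\end{equation}
for some $\alpha,c_\alpha>0$. Write
\begin{gather*}
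w_k=\|\ba_k\|,\qquad w=\sum_{k=1}^pw_k^\alpha,\qquad \bs_k=\ba_k/w_k,\\
\bX_{-k}=\sum_{j\ne k}Z_j\ba_j,\qquad P_k=I-\bs_k\bs_k^\top .
\end{gather*}
Let $\bX_i=A\bZ_i$, $i=1,\ldots,n$, be independent copies of $\bX$. The thresholds $u_n$ always satisfy
\begin{equation}\label{e:level1}
u_n\to\infty,\qquad m_n:=nu_n^{-\alpha}\to\infty,
\end{equation}
and, where stated, also
\begin{equation}\label{e:level2}
n^{1/\alpha}u_n^{-2}\to0 .
\end{equation}
We apply the preceding sections to the angles $\bt_i=\bX_i/\|\bX_i\|$ and the index sets
$$
\calI_n=\{i\le n:\|\bX_i\|>u_n\},\qquad
\calI_n^{(k)}=\{i\in\calI_n: Z_{ik}>u_n/w^{1/\alpha}\},
$$
whose sizes are $N_n$ and $N_n^{(k)}$.

Two kinds of limiting objects appear. First, let $W$ be independent of $\bZ$, with $\PP(W>x)=x^{-\alpha}$ for $x\ge1$, and put
$$
\bS^{(k)}=P_k\bX_{-k}/W .
$$
We write $\bS_1^{(k)}$ and $\bS_2^{(l)}$ for independent copies of $\bS^{(k)}$ and $\bS^{(l)}$. Second, let $\mu(dz)=c_\alpha\alpha z^{-\alpha-1}dz$ on $(0,\infty)$. Let $M_\alpha^{(1)},\ldots,M_\alpha^{(p)}$ be independent Poisson processes on $\RR^d\setminus\{\0\}$ with mean measures
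\begin{equation}\label{e:nu}
\nu_k(\cdot)=\frac{c_\alpha w_k^\alpha}{2}\sum_{j\ne k}\mu\{z:\ zP_k\ba_j\in\cdot\,\},
\end{equation}
and write $M_\alpha^{(k)}(f)=\int f\,dM_\alpha^{(k)}$. The main theorem reads as follows.

\begin{theorem}\label{t:main}
Assume \eqref{e:level1}.

{\rm (i)} If $\alpha>2$, then
$$
u_n\|\Delta_B\|_{\rm F}\cip\frac1w\Biggl(\sum_{k,l=1}^pw_k^\alpha w_l^\alpha\,
\E\, Q_{kl}\bigl(\bS_1^{(k)}-\bS_2^{(l)}\bigr)\Biggr)^{1/2}.
$$

{\rm (ii)} If $\alpha<2$ and \eqref{e:level2} holds, then
$$
u_n^{2-\alpha/2}n^{1/2-1/\alpha}\|\Delta_B\|_{\rm F}\Rightarrow
\frac1w\Biggl(\frac2{c_\alpha}\sum_{k,l=1}^pw_l^\alpha\,M_\alpha^{(k)}(Q_{kl})\Biggr)^{1/2}.
$$
\end{theorem}

We obtain it by inserting the next result into \eqref{e:key}. Here $M_n^{(k)}$ denotes the sum in \eqref{e:M} at a scale $\vep=\vep_n$.

\begin{theorem}\label{t:sums}
Let $\alpha>0$ and assume \eqref{e:level1}. Then
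\begin{equation}\label{e:counts}
N_n^{(k)}/m_n\cip c_\alpha w_k^\alpha,\qquad N_n/m_n\cip c_\alpha w .
\end{equation}
Further, for $k=1,\ldots,p$, let $f_{n,k}$ be Borel functions on $\RR^d$ converging locally uniformly to a continuous function $f_k$.

{\rm (i)} Let $\vep_n=1/u_n$. If $|f_{n,k}(\bx)|\le C(1+\|\bx\|^\beta)$ for some $0<\beta<\alpha$, then
$$
M_n^{(k)}(f_{n,k})/m_n\cip c_\alpha w_k^\alpha\,\E f_k(\bS^{(k)}).
$$

{\rm (ii)} Assume \eqref{e:level2} and let $\vep_n=n^{1/\alpha}u_n^{-2}$. If $0\le f_{n,k}(\bx)\le C\|\bx\|^\beta$ for some $\beta>\alpha$, then
$$
\sum_{k=1}^pM_n^{(k)}(f_{n,k})\Rightarrow\sum_{k=1}^pM_\alpha^{(k)}(f_k),
$$
and the limit is almost surely finite.
\end{theorem}

Let us compare these statements with those of \citet{ads2022}. Their formulas are recovered by separating the terms $k=l$ from the terms $k\ne l$ and substituting \eqref{e:Q}. Theorem \ref{t:main}(i) contains their Theorem 2, where $\alpha>2\theta$, and their Theorem 5, where $2<\alpha<2\theta$. It removes assumption \eqref{e:level2} from the latter and adds the case $\alpha=2\theta>2$. Theorem \ref{t:main}(ii) is their Theorem 4. Neither paper treats the norm when $\alpha=2$.

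Their Theorem 3, the joint convergence of the point processes $M_n^{(k)}$, is a special case of Theorem \ref{t:sums}(ii). Indeed, taking $f_{n,k}=f_k\geq 0$ bounded, continuous and zero near the origin gives convergence of the joint Laplace functional.

Four corrections to the printed statements are needed in this comparison.
\begin{enumerate}
\item In their Theorem 2 the normalization $u_n^2$ should be $u_n$. Their proof applies $u_n^2$ to the squared norm.
\item In their Theorem 4 the diagonal sum lacks a factor $w^{-2}$, which is present in their proof.
\item In their Theorem 5 the factor $k_1^\alpha$ should be $w_{k_1}^\alpha$.
\item The mean measure printed in their Theorem 3 equals $w_k^2\nu_k$ and should be $\nu_k$. This can be checked independently of our proof. Replacing $(A,u_n)$ by $(\lambda A,\lambda u_n)$ preserves the clusters and the angles, and multiplies the points of $M_n^{(k)}$ by $\lambda^2$. A limiting mean measure that is homogeneous of order $-\alpha$ must then be multiplied by $\lambda^{2\alpha}$. This holds for $\nu_k$, whereas $w_k^2\nu_k$ is multiplied by $\lambda^{2\alpha+2}$.
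\end{enumerate}

\section*{Appendix}

\subsection*{Proof of Theorem \ref{t:main}}
We use Theorem \ref{t:sums}, which is proved below.

(i) Take $\vep_n=1/u_n$ and divide \eqref{e:key} by $m_n^2$. Theorem \ref{t:sums}(i) with $\beta=2$ applies to $Q_{kl}$, to the coordinate functions and, by \eqref{e:psi}, to $\psi_{\vep_n}$. Together with \eqref{e:counts} it gives $\rho/m_n^2\cip0$ and
$$
u_n^2\|\Delta_B\|_{\rm F}^2\cip\frac2{w^2}\sum_{k,l}w_k^\alpha w_l^\alpha
\Bigl(\E\, Q_{kl}(\bS^{(k)})-(\E\bS^{(k)})^\top H_{kl}\,\E\bS^{(l)}\Bigr).
$$
Expanding $Q_{kl}(\bS_1^{(k)}-\bS_2^{(l)})$ shows that this is the square of the stated limit.

(ii) Take $\vep_n=n^{1/\alpha}u_n^{-2}$. Theorem \ref{t:sums}(ii) with $\beta=2$ gives $M_n^{(k)}(Q_{kl})=O_P(1)$ and $M_n^{(k)}(\psi_{\vep_n})\cip0$. Choose $\gamma$ with $\max(1,\alpha)<\gamma<2$. By H\"older's inequality and Theorem \ref{t:sums}(ii) with $\beta=\gamma$,
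$$
\|\bT_k\|\le\bigl(N_n^{(k)}\bigr)^{1-1/\gamma}\bigl(M_n^{(k)}(\|\cdot\|^\gamma)\bigr)^{1/\gamma}
=O_P(m_n^{1-1/\gamma})=o_P(m_n^{1/2}).
$$
Dividing \eqref{e:key} by $m_n$ and using \eqref{e:counts}, we obtain
$$
\frac{m_n}{\vep_n^2}\|\Delta_B\|_{\rm F}^2
=\frac{2}{c_\alpha w^2}\sum_kM_n^{(k)}\Bigl(\sum_lw_l^\alpha Q_{kl}\Bigr)+o_P(1).
$$
Since $m_n/\vep_n^2=u_n^{4-\alpha}n^{1-2/\alpha}$, Theorem \ref{t:sums}(ii) gives the claim. \qed

\subsection*{Two lemmas}
The first lemma integrates out one large factor.

\begin{lemma}\label{l:pareto}
Let $b_n\to\infty$ and $\beta>\alpha$. Let $\varphi_n$ be Borel functions on $[0,\infty)$ with $0\le\varphi_n(z)\le C\min(1,z^\beta)$. Suppose that, for almost every $z>0$, we have $\varphi_n(z_n)\to\varphi(z)$ whenever $z_n\to z$. Then
$$
b_n^\alpha\,\E\varphi_n(Z_1/b_n)\to\int\varphi\,d\mu .
$$
\end{lemma}

\begin{proof}
Let $q(v)=\inf\{z\ge0:\PP(Z_1>z)\le v\}$ for $v>0$. This function is non-increasing and vanishes for $v\ge1$. By \eqref{e:pareto}, $q(v)\sim(c_\alpha/v)^{1/\alpha}$ as $v\to0$, and so $q(v)\le Cv^{-1/\alpha}$ for all $v$. As $q$ maps the uniform law on $(0,1)$ to the law of $Z_1$, and $\varphi_n(0)=0$,
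$$
b_n^\alpha\,\E\varphi_n(Z_1/b_n)=\int_0^\infty\varphi_n\bigl(q(vb_n^{-\alpha})/b_n\bigr)\,dv .
$$
The integrand is at most $C\min(1,v^{-\beta/\alpha})$ and tends to $\varphi((c_\alpha/v)^{1/\alpha})$ almost everywhere. Apply dominated convergence and substitute $v=c_\alpha z^{-\alpha}$.
\end{proof}

We apply this first to the factor that causes an extreme. For a single observation, write
$$
D_k=\{\|\bX\|>u_n,\ Z_k>u_n/w^{1/\alpha}\},\qquad \br_k=\bX/\|\bX\|-\bs_k .
$$
Conditional expectations below are computed by substituting the given value and integrating over the remaining, independent, factors.

\begin{lemma}\label{l:one}
Fix $k$ and let $0<\vep_n\to0$. Let Borel functions $h_n$ converge locally uniformly to a continuous function $h$, with $0\le h_n(\bx)\le F(\|\bx\|)$ for a finite non-decreasing function $F$. Define
$$
g_n(\by)=u_n^\alpha\,\E\bigl[h_n(\br_k/\vep_n)\one_{D_k}\,\big|\,\bX_{-k}=u_n\vep_n\by\bigr].
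$$
Then $g_n(\by)\le CF(2\|\by\|)$ for all $\by$, and
$$
g_n(\by_n)\to g(\by):=c_\alpha w_k^\alpha\,\E\, h(P_k\by/W)\qquad\text{whenever }\by_n\to\by .
$$
\end{lemma}

\begin{proof}
Put $Z_k=u_nz$ and $\bX_{-k}=u_n\vep_n\by$. Then $\bX=u_n\bv$ with $\bv=z\ba_k+\vep_n\by$, and $D_k$ becomes $\{\|\bv\|>1,\ z>w^{-1/\alpha}\}$. On this set,
$$
\|\br_k\|=\frac{\bigl\|\vep_n\by+(\|z\ba_k\|-\|\bv\|)\bs_k\bigr\|}{\|\bv\|}\le2\vep_n\|\by\| .
$$
Therefore
\begin{equation}\label{e:dom}
h_n(\br_k/\vep_n)\one_{D_k}\le F(2\|\by\|)\,\one\{z>w^{-1/\alpha}\},
\end{equation}
and the bound on $g_n$ follows from \eqref{e:pareto}.

Now evaluate these quantities along $(z_n,\by_n)\to(z,\by)$, where $z>0$ and $z\ne1/w_k$. The derivative of $\bv\mapsto\bv/\|\bv\|$ at $\bs_k$ is $P_k$, and $\bv$ is a positive multiple of $\bs_k+\vep_n\by_n/(w_kz_n)$. Hence $\br_k/\vep_n\to P_k\by/(w_kz)$. Also $\one_{D_k}\to\one\{z>1/w_k\}$, because $1/w_k\ge w^{-1/\alpha}$. In view of \eqref{e:dom}, Lemma \ref{l:pareto} applies with $b_n=u_n$ and gives
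\[
g_n(\by_n)\to\int_{1/w_k}^\infty h\Bigl(\frac{P_k\by}{w_kz}\Bigr)\mu(dz)=g(\by).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{t:sums}}
Both parts rest on the same elementary fact. If $\xi_{n1},\ldots,\xi_{nn}$ are independent copies of $\xi_n\ge0$, then for $t>0$,
\begin{equation}\label{e:laplace}
n\,\E(1-e^{-t\xi_n})\to L<\infty\quad\text{implies}\quad
\E\, e^{-t\sum_i\xi_{ni}}=(\E\, e^{-t\xi_n})^n\to e^{-L}.
\end{equation}

\emph{Part (i).} By taking positive and negative parts we may assume that $f_{n,k}\ge0$. Let $\xi_n=f_{n,k}(u_n\br_k)\one_{D_k}/m_n$ and
$$
h_n=m_n\bigl(1-e^{-tf_{n,k}/m_n}\bigr).
$$
Then $0\le h_n\le tf_{n,k}$, and $h_n\to tf_k$ locally uniformly. Since $\beta<\alpha$, we have $\E\|\bX_{-k}\|^\beta<\infty$. Lemma \ref{l:one} with $F(x)=C(1+x^\beta)$ and dominated convergence give
$$
n\,\E(1-e^{-t\xi_n})=\E\, g_n(\bX_{-k})\to t\,c_\alpha w_k^\alpha\,\E f_k(\bS^{(k)}).
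$$
By \eqref{e:laplace}, the Laplace transform of $M_n^{(k)}(f_{n,k})/m_n$ converges to that of the stated constant. This proves (i).

\emph{The counts.} The choice $f_{n,k}=1$ gives the first half of \eqref{e:counts}. For the second half we show that there is an event $B_n$ such that
\begin{equation}\label{e:partition}
\begin{gathered}
\PP(B_n)=O(u_n^{-2\alpha}),\\
D_1,\ldots,D_p\text{ partition }\{\|\bX\|>u_n\}\text{ outside }B_n .
\end{gathered}
\end{equation}
For $p=1$ take $B_n=\emptyset$. For $p\ge2$ we have $\max_kw_k<w^{1/\alpha}$, so we can choose $0<\eta<w^{-1/\alpha}$ with
$$
w^{-1/\alpha}\max_kw_k+\eta\sum_kw_k\le1 .
$$
Let $B_n$ be the event that at least two factors exceed $\eta u_n$. Its probability is $O(u_n^{-2\alpha})$, and outside it the $D_k$ are disjoint. If $B_n$ fails and no factor exceeds $u_n/w^{1/\alpha}$, then $\|\bX\|\le\sum_kw_kZ_k\le u_n$. This proves \eqref{e:partition}. It follows that $\E|N_n-\sum_kN_n^{(k)}|\le pn\PP(B_n)=o(m_n)$, which completes the proof of \eqref{e:counts}.

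\emph{Part (ii).} If $p=1$, then $\br_1=\0$ on $D_1$ and both sides vanish, so let $p\ge2$. Fix $k$ and put $b_n=u_n\vep_n$, so that $b_n^\alpha=m_n\to\infty$. Apply Lemma \ref{l:one} with $h_n=1-e^{-tf_{n,k}}$, $h=1-e^{-tf_k}$ and $F(x)=C\min(1,x^\beta)$. Let $J$ be the first index at which $\max_{j\ne k}Z_j$ is attained. Then
$$
n\,\E\bigl[h_n(\br_k/\vep_n)\one_{D_k}\bigr]=b_n^\alpha\,\E\, g_n(\bX_{-k}/b_n)
=\sum_{j\ne k}b_n^\alpha\,\E\varphi_{n,j}(Z_j/b_n),
$$
where
$$
\varphi_{n,j}(z)=\E\bigl[g_n(\bX_{-k}/b_n)\one\{J=j\}\,\big|\,Z_j=b_nz\bigr].
$$
On $\{J=j\}$ we have $\|\bX_{-k}\|\le CZ_j$, so $\varphi_{n,j}(z)\le C\min(1,z^\beta)$. If $Z_j=b_nz_n$ with $z_n\to z>0$ and the other factors are held fixed, then $J=j$ eventually and $\bX_{-k}/b_n\to z\ba_j$. Thus $\varphi_{n,j}(z_n)\to g(z\ba_j)$ by bounded convergence. Lemma \ref{l:pareto} now yields
\begin{equation}\label{e:intensity}
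\begin{split}
n\,\E\bigl[h_n(\br_k/\vep_n)\one_{D_k}\bigr]
&\to c_\alpha w_k^\alpha\sum_{j\ne k}\E\int h(zP_k\ba_j/W)\,\mu(dz)\\
&=c_\alpha w_k^\alpha\,\E[W^{-\alpha}]\sum_{j\ne k}\int h(zP_k\ba_j)\,\mu(dz)
=\int h\,d\nu_k ,
\end{split}
\end{equation}
where we rescaled $z$ by $W$ and used $\E[W^{-\alpha}]=1/2$.

Finally, let $\xi_n=\sum_kf_{n,k}(\br_k/\vep_n)\one_{D_k}$. By \eqref{e:partition},
$$
1-e^{-t\xi_n}=\sum_k\bigl(1-e^{-tf_{n,k}(\br_k/\vep_n)}\bigr)\one_{D_k}\qquad\text{outside }B_n .
$$
Both sides always lie in $[0,p]$, and $n\PP(B_n)=O(\vep_n^\alpha)\to0$. Hence \eqref{e:laplace} and \eqref{e:intensity} give
$$
\E\exp\Bigl\{-t\sum_kM_n^{(k)}(f_{n,k})\Bigr\}\to\exp\Bigl\{-\sum_k\int(1-e^{-tf_k})\,d\nu_k\Bigr\}.
$$
By the exponential formula for Poisson processes \citep[Chapter 5]{resnick2007}, the right-hand side is the Laplace transform of $\sum_kM_\alpha^{(k)}(f_k)$. It tends to $1$ as $t\to0$, because $\int\min(1,\|\bx\|^\beta)\,\nu_k(d\bx)<\infty$. The limit variable is therefore almost surely finite, and the continuity theorem for Laplace transforms completes the proof. \qed

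\end{document}
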